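# The Covering Steiner Problem on General Graphs: An $O(\log N\log m)$ Approximation in Time $N^{O(\log\log N)}\cdot\mathrm{poly}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering Steiner problem asks for a cheapest tree in an edge-weighted graph that contains a required number of vertices from each of $m$ groups. Let $N$ be the size of the largest group. On trees, a ratio of $O(\log N\log m)$ is known. On general graphs with $n$ vertices, the best polylogarithmic ratio is $O(\log\min\{n,m\}\log m)$, which does not improve when the groups are small.

We give a randomized $O(\log N\log m)$-approximation for general graphs and arbitrary requirements. Its running time is $N^{O(\log\log N)}$ times a polynomial, and so is polynomial whenever $N\le m^{O(1/\log\log m)}$. Together with a recent theorem of Belgi and Nutov, it yields a randomized polynomial-time $O(\log N\log\log N\log m)$-approximation for every $N$. The algorithm rounds a linear program whose variables describe recursively split walks.

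## 1 Introduction

**1.1 Statement of the problem.** An instance consists of an undirected graph $G$ on $n$ vertices with nonnegative rational edge costs, vertex sets $g_1,\dots,g_m$ called *groups*, and integer *requirements* $k_i\le|g_i|$. A tree is feasible if it contains at least $k_i$ vertices of each $g_i$, and OPT is the least cost of a feasible tree. We write $N=\max_i|g_i|$ and $K=\max_i k_i$. Throughout, $\log t$ means $\max\{1,\log_2t\}$.

The case $K=1$ is the group Steiner problem. On trees, Garg, Konjevod and Ravi [11] approximated it within $O(\log N\log m)$. Halperin and Krauthgamer [16] excluded a ratio of $\log^{2-\delta}m$ for every fixed $\delta>0$, unless NP has quasi-polynomial Las Vegas algorithms.

For arbitrary requirements, Konjevod and Ravi [17] obtained $O(\log N\log m\log K)$ on trees and $O(\log n\log\log n\log N\log m\log K)$ on graphs. After further work [9, 18], Gupta and Srinivasan [14] reached $O(\log N\log m)$ on trees. With the tree embedding of [10], this becomes $O(\log n\log N\log m)$ on graphs.

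Three recent papers avoid the embedding. For the group problem, Chen and Zhu [7] obtained $O(\log^{1+\delta}n\log m/\log\log n)$ for fixed $\delta>0$, and Hajiaghayi and Yun [15] obtained $O(\log n\log m)$. Belgi and Nutov [2] obtained $O(\log\min\{n,m\}\log m)$ for the covering problem. They point out that their bound does not imply $O(\log N\log m)$. For very small groups, threshold rounding gives $O(N)$ (see [19] and Section 5.1).

**1.2 Results.** We give two randomized algorithms for the covering Steiner problem on general graphs.

- The first has ratio $O(\log N\log m)$, which is the ratio of [14] for trees. Its running time is $N^{O(\log\log N)}$ times a polynomial in the input size (Theorem 5.2). This is polynomial when $N\le m^{O(1/\log\log m)}$.
- The second has ratio $O(\log N\log\log N\log m)$ and always runs in polynomial time (Theorem 5.3).

To our knowledge, both bounds are new even for $K=1$. For example, let $n=m$. The best polynomial-time ratio falls from $O(\log^2m)$ to $O(\log m\log\log m)$ when $N=\log^2m$, and to $O(\log^{3/2}m)$ when $N=2^{\sqrt{\log m}}$.

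Both algorithms call the algorithm of [2] when the groups are large, and for $N\ge m^{\Omega(1)}$ we do not improve on it. We do not obtain $O(\log N\log m)$ in polynomial time for all $N$.

**1.3 Overview and contributions.** Our linear program builds walks by inserting one intermediate point at a time, as in the recursion of Chekuri and Pál [6]. Its constraints and top-down sampling follow [11] and the extensions in [5, 13].

To keep the program small, we move each inserted point to a nearby point with a short description. This idea is due to [7, 15]. Related accounting by ball growth appears in [1], and with random orders in [10]. Splitting groups at random to reduce to unit requirements is also known; compare [9].

Two ingredients are new.

The first is the rounding (Section 4). A vertex has many copies in the linear program, and the usual rounding loses the logarithm of their number. We buy a connection to every region that the fractional solution visits often, and let chance decide only the other connections. An entropy argument then bounds the loss in terms of the number of distinct vertices in a group.

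The second is a way to rebuild an optimal tree, at constant factor cost, from nearly straight pieces that are far apart (Section 3). Similar monotone pieces are used in orienteering [3] and in geometric measure theory [8]. The separation lets us show that precise descriptions are expensive only where the optimal tree avoids many nearby group vertices. These expenses telescope to $O(\log N\log\log m)$ bits, which accounts for the running time.

## 2 Linear programming formulation

Most of the paper is devoted to the following partial covering result.

**THEOREM 2.1.** *There is a randomized algorithm that takes $G$, a root $o$, a budget $B>0$, and $q\ge1$ vertex sets of size at most $N$, called cells. It returns a connected subgraph containing $o$, of expected cost $O(B)$. If some tree containing $o$ has cost at most $B$ and meets at least $q/4$ cells, then the subgraph meets*
$$\Omega\big(q/(\log N+\log\log q)\big)$$
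*cells in expectation. The expected running time is $(2N)^{O(\log\log q)}$ times a polynomial in the input size.*

**2.1 Assumptions.** We prepare the instance as follows.

**(1)** We remove from the cells all vertices farther than $B$ from $o$.

**(2)** We make the cells disjoint by using one copy of a vertex for each cell that contains it. The copies are the *terminals*. They form a set $X$ with $|X|\le qN$.

**(3)** For distinct $u,v\in X\cup\{o\}$ we put $d(u,v)=\max\{1,\lceil q\,\mathrm{dist}_G(u,v)/B\rceil\}$. This is an integer metric of diameter at most $2q$. A link $uv$ can be bought in $G$ for at most $d(u,v)B/q$, so we aim at total length $O(q)$.

Let $\mathcal B(v,r)$ be the set of terminals within distance $r$ of $v$, and define $\mathcal B(S,r)$ likewise for a set $S$. Let $\Gamma=2^{12}$ and $r_j=\Gamma^j$, and let $J$ be least with $r_J\ge2q$. Let $\varepsilon$ be the largest power of two not exceeding $1/(4\Gamma\log q)$. For a sufficiently large absolute constant $C$, put
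$$D=\lceil C\log q\rceil,\qquad H=\ln(2q)+\log(1/\varepsilon)\ln(4N).$$
Below, *radii* and *scales* are powers of two between $1$ and $r_{J+2}$.

**2.2 The tree of choices.** We define an infinite rooted tree and then prune it. Its nodes are *segments* and *splits*. Each node has a *territory*, which is a subset of $X$.

A segment has two ends and stands for a walk between them. Some segments are *branches*. A branch has a *center* $c\in X$ and a radius $\rho$, and both its ends are $c$. Every non-root node belongs to the nearest branch at or above it. A branch of radius $r_2$ is a *leaf*: it has no children, and its center must lie in its territory.

Consider any other segment, with ends $u,u'$ and territory $U$, belonging to the branch $(c,\rho)$. It has one child for each *portal* $p\in\mathcal B(c,\rho)$ and each scale $\lambda$. This child is a split with territory $U$ and thresholds $\theta^\pm=d(c,p)\pm\varepsilon\lambda$. The split has the following children.

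- Three segments, its *parts*, have ends $(u,p)$, $(p,p)$ and $(p,u')$. Their territories consist of those $v\in U$ for which $d(c,v)$ lies in $(-\infty,\theta^-)$, $[\theta^-,\theta^+]$ and $(\theta^+,\infty)$, respectively.
- There is one branch for each pair $(c',\rho')$ with $d(p,c')\le\rho'$. Its territory is $U\cap\mathcal B(c',\rho')$.

The root is a split with portal $o$, territory $X$, and no parts.

The *cost* of a branch is its radius. The cost of a non-root split is $d(u,p)+d(p,u')-d(u,u')$. All other nodes cost zero.

For the pruning, draw independent uniformly random orders of $X$: an order $\prec_t$ for each $t\le D$, and an order $\prec'_\lambda$ for each scale $\lambda$.

Consider a leaf with center $v$. The branches and non-root splits on its root path are its *moves*. The *point* of a move is its center or portal, and the scale of a branch is its radius. The leaf is *admissible* if the following hold.

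**(A1)** It has at most $D$ moves, and each scale is at most $\Gamma^3$ times the preceding one.

**(A2)** The point of every move of scale $\lambda$ lies in $\mathcal B(v,\lambda)$.

**(A3)** The product of the ranks of all moves but the last is at most $e^{CH}$. Here the *rank* of the $t$-th move, of scale $\lambda$, is the position of its point within $\mathcal B(v,\lambda)$ under $\prec_t$ or under $\prec'_\lambda$, whichever is smaller.

Let $\mathcal T$ consist of the root, the admissible leaves, and their ancestors.

**LEMMA 2.2.** *The tree $\mathcal T$ can be constructed in time $(2q)^{O(1)}(2N)^{O(\log\log q)}$.*

*Proof.* An admissible leaf is determined by $v$ and, for each move, its kind, its scale, its rank, and which of the two orders is used. The part followed at a split is determined by $v$.

By (A1), the numbers $\log_2\lambda_t-36t$ are nonincreasing integers in a range of size $O(D)$. So there are $2^{O(D)}$ scale sequences. The number of sequences of $t$ positive integers with product at most $R$ is at most $R^2(\sum_i i^{-2})^t\le2^tR^2$. Thus there are $|X|\,2^{O(D)}e^{2CH}$ descriptions, and we can list and test them all. □

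**2.3 LP formulation.** There is a variable $x_a\ge0$ for each node $a$ of $\mathcal T$. Let $F_g(a)$ be the sum of the variables of the leaves at or below $a$ whose centers lie in the cell $g$. The constraints are
$$
\begin{aligned}
&x_{\rm root}=1,\\
&\textstyle\sum_{b\text{ child of }a}x_b\le x_a&&\text{for every segment }a,\\
&x_a=x_b&&\text{for every part $a$ of a split }b,\\
&F_g(a)\le x_a&&\text{for every node $a$ and cell }g,\\
&\textstyle\sum_a\mathrm{cost}(a)\,x_a\le Cq,\\
&\textstyle\sum_gF_g({\rm root})\ge q/8.
\end{aligned}\tag{2.1}
$$
The variable of a branch may exceed that of its parent.

**THEOREM 2.3.** *If some tree containing $o$ has cost at most $B$ and meets at least $q/4$ cells, then (2.1) is feasible with probability at least $1/2$.*

## 3 Feasibility of the linear program

This section proves Theorem 2.3. Its constructions are used only in the analysis, and its hidden constants do not depend on $C$.

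From each cell met by the given tree, choose one terminal on the tree, called a *witness*. The set $Y$ of witnesses has $q/4\le|Y|\le q$, so $|X|\le4N|Y|$.

Subdivide every edge $uv$ of the complete graph on $X$ into $d(u,v)$ unit edges, and extend $d$ to the resulting graph. Doubling and shortcutting the given tree yields a walk $W_0$ through $Y$ in this graph, of length at most $3q$.

**3.1 Straightening the walk.** For $j=1,\dots,J$ we obtain $W_j$ from $W_{j-1}$ as follows. Mark the first vertex. Then repeatedly mark the first later vertex at distance $r_j$ from the latest mark. Whenever the portion between consecutive marks is longer than $2r_j$, replace it by a shortest path.

The portions of $W_j$ between consecutive marks are the *arcs of level $j$*. Each has length at most $2r_j$, and its ends are at distance $r_j$.

Every vertex of $W_{j-1}$ is within $r_j$ of a mark. Hence every witness is within $r_1+\dots+r_j\le2r_j$ of a mark of level $j$. If the level has any arcs, every mark is an end of one. If it has none, then $Y$ has diameter at most $4r_j$.

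A replacement shortens the walk by more than the number of vertices it adds. So the walks $W_0,\dots,W_J$ together contain at most $6q+1$ vertices.

**LEMMA 3.1.** *Let $\gamma$ be an arc of level $j$, let $c$ be within $r_j/10$ of $\gamma$, and put $\phi=d(c,\cdot)$. Then $\gamma$ contains a set $E$ of at least $r_j/5$ vertices with*
$$d(e,e')\le10\,|\phi(e)-\phi(e')|\qquad\text{for all }e,e'\in E.$$

*Proof.* One end of $\gamma$ has $\phi\ge r_j/2$. Follow $\gamma$ to this end from a vertex with $\phi\le r_j/10$, and call the resulting walk $v_0,\dots,v_T$.

The function $\psi(t)=\phi(v_t)-t/10$ gains at least $r_j/5$ in total, and less than $1$ in each step. So there are at least $r_j/5$ times at which it exceeds all its earlier values. For two such times $t<t'$,
$$\phi(v_{t'})-\phi(v_t)>(t'-t)/10\ge d(v_t,v_{t'})/10.$$
The vertices at these times are therefore distinct, and we take them as $E$. □

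**3.2 Hubs and spines.** For $j\ge1$, let $Y_j$ be a maximal set of witnesses with pairwise distances greater than $10r_j$. We process the levels in the order $j=J,\dots,1$ and create vertex sets called *spines*.

A point $y\in Y_j$ is *covered* if it is within $10r_j$ of a spine of higher level. For each uncovered $y$ we create a *hub* of level $j$, located at $y$. If level $j$ has arcs, we also create a spine of level $j$ located at $y$, as follows.

1. By a fixed rule, choose an arc $\gamma$ of level $j$ with an end within $2r_j$ of $y$.
2. Let the center $c$ be the first terminal of $\mathcal B(\gamma,r_j/10)$ under $\prec'_{r_{j+2}}$. If this set is empty, let $c$ be an end of $\gamma$.
3. Take as the spine the set $E$ of Lemma 3.1.

The arc $\gamma$ lies within $4r_j$ of $y$. This gives the following separation.

**(S)** The chosen arcs of level $j$, and hence the spines of level $j$, are more than $2r_j$ from one another. They are more than $6r_j$ from every spine of higher level.

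The *objects* are the hubs, the spines and the witnesses. A witness has level $0$ and is its own location. By (S) the spines are disjoint, and each has at least $r_j/5$ of the $6q+1$ available vertices. A level without arcs has at most one hub. Therefore
$$\sum_{\text{objects}}r_{\text{level}}=O(q).\tag{3.1}$$

We arrange the objects in a tree. Objects of level $J$ are children of the root. For an object $\tau$ of level $i<J$ located at $y$, choose $y'\in Y_{i+1}$ within $10r_{i+1}$ of $y$.

- If $y'$ is uncovered, the parent of $\tau$ is the hub of level $i+1$ at $y'$.
- Otherwise the parent is a spine covering $y'$, which has level at least $i+2$. We then call $\tau$ a *tooth* of this spine. We fix a point $e_\tau$ of the spine within $20r_{i+1}$ of $y$, and put $s_\tau=21r_{i+1}$.

The witnesses of an object are those at or below it. By induction, the witnesses of an object of level $j$ lie within $11r_j$ of its location. Indeed, the bound is $10r_j+11r_{j-1}$ for a hub and $4r_j+21r_{j-1}$ for a spine. In particular, the witnesses of a tooth $\tau$ lie within $s_\tau$ of $e_\tau$.

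Discard the objects that have no witnesses. The center of every remaining spine is a terminal, because $21r_{j-1}\le r_j/10$.

Fix a spine of level $j$, with its function $\phi$. The *slab* of a tooth $\tau$ is the interval $[\phi(e_\tau)-s_\tau,\phi(e_\tau)+s_\tau]$. It contains the $\phi$-values of the witnesses of $\tau$. If two slabs lie in an interval of length $\ell$, then $s_\tau+s_{\tau'}+|\phi(e_\tau)-\phi(e_{\tau'})|\le\ell$. With Lemma 3.1 this gives the following.

**(L)** If the slabs of some teeth of a spine lie in an interval of length $\ell$, then the set of their witnesses has diameter at most $10\ell$.

For a nonempty set $P$ of teeth of the spine, let $Y(P)$ be the set of their witnesses, and let $\|P\|=|Y(P)|$. The *hull* of $P$ is the smallest interval containing its slabs, and $\ell(P)$ is its length. The scale $\lambda(P)$ is the least power of two that is at least $20\ell(P)$. Since $\ell(P)\le2r_j+42r_{j-1}$,
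$$\lambda(P)/40<\ell(P)\le\lambda(P)/20\qquad\text{and}\qquad\lambda(P)<84r_j.\tag{3.2}$$

**3.3 An integral solution.** We now build, from the top down, a finite tree called the *plan*. Its nodes are copies of nodes of the unpruned tree of choices, and a node may be copied more than once. In choosing the $t$-th move on a root path, "first" refers to $\prec_t$.

Every object of level $i$ becomes a branch of radius $r_{i+2}$. A witness becomes a leaf centered at itself.

A hub of level $i$ with witness set $S$ becomes a branch with a single split, of scale $r_{i+2}$. The center and the portal are each chosen as the first terminal of $\mathcal B(S,r_i)$. The children of the hub hang from this split.

A spine keeps its center. We give its branch the set of all its teeth, and treat every segment that is given a nonempty set $P$ of teeth as follows.

1. Let $\lambda=\lambda(P)$. Sort $Y(P)$ by $\phi$, delete the lowest and the highest $\lfloor\|P\|/3\rfloor$ witnesses, and call the remaining set $M$.
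2. Split the segment at scale $\lambda$, using as portal $p$ the first terminal of $\mathcal B(M,\varepsilon\lambda)$. Fix $y_p\in M$ within $\varepsilon\lambda$ of $p$. Let $\tau_p$ be its tooth, and put $\Delta=\max\{\varepsilon\lambda,s_{\tau_p}\}$.
3. A tooth whose slab lies in one of $(-\infty,\theta^-)$, $[\theta^-,\theta^+]$, $(\theta^+,\infty)$ is given to the corresponding part. Every other tooth is *cut*, and is assigned to a threshold that lies in its slab.
4. Let $i_0\ge0$ be least with $21r_{i_0}\ge\Delta$. Cut teeth of level at least $i_0$ hang directly from the split.
5. For each threshold, create *extra hubs* of levels $i_0,i_0-1,\dots,1$. The first hangs from the split, and each of the others is a child of the preceding one. A cut tooth of level $i<i_0$ becomes a child of the extra hub of level $i+1$ for its threshold. Extra hubs without witnesses are omitted, and the others are treated like ordinary hubs.

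**LEMMA 3.2.** *The plan is finite, obeys the rules of Section 2.2, and has total cost $O(q)$. Its leaves satisfy (A1) and (A2). The levels of the branches strictly decrease along each root path.*

*Proof.* *Depth.* We have $\phi(y_p)\in[\theta^-,\theta^+]$, so each outer part receives at most $2\|P\|/3$ witnesses. The set given to the middle part has scale below $80\varepsilon\lambda<\lambda$. Hence, from one split of a spine to the next, either the number of witnesses drops by a third or the scale drops.

The scales of spine splits never increase along a root path. This holds across different spines too: scales inside a tooth of level $i$ are below $84r_i$, while a set containing that tooth has scale at least $840r_{i+1}$.

In a spine of level $j$ we have $\Delta\le21r_{j-1}$, by (3.2) and the choice of $\varepsilon$. So $i_0<j$, and levels strictly decrease. Thus every root path has $O(\log q)$ moves.

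The scale can increase only from a spine split to a branch hanging from it. That branch has radius at most $\Gamma^3\lambda$, since $\Delta\le\lambda$ and $s_\tau\le\lambda$ for all $\tau\in P$. This proves (A1).

*Distances.* By (L), the witness set of an extra hub of level $i$ has diameter at most $840r_i$. Hence the center of any branch of level $i$ is within $841r_i$ of all its witnesses, and so is the portal if the branch is a hub. The portal chosen for $P$ is within $\lambda(P)$ of every point of $Y(P)$.

It follows that all portals lie within the radius of their branch, and that (A2) holds. Together with step 3, it also follows that each witness lies in the territory of every node above it.

It remains to check that a branch of level $i$ may hang from its parent's portal. For this it suffices that the portal is within $r_{i+2}/2$ of one of the branch's witnesses. This is clear below the root and below a hub.

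For a cut tooth $\tau$, the slabs of $\tau$ and $\tau_p$ lie in an interval of length $2s_\tau+4\Delta$. By (L), the witnesses of $\tau$ are within $41\Delta+20s_\tau$ of $p$. This is at most $1281r_{i+1}$ if $\tau$ has level $i\ge i_0$, and at most $1281r_{i_0}$ otherwise. Both bounds suffice.

*Cost.* Fix a spine of level $j$. The sets $P$ at one depth of its recursion have disjoint hulls. By (3.2),
$$\sum_P\varepsilon\lambda(P)=O(\varepsilon r_j\log q)=O(r_j).$$
If $s_{\tau_p}>\varepsilon\lambda$, then $\tau_p$ is cut, and a tooth is cut only once. Hence
$$\sum_P\Delta(P)\le O(r_j)+\sum_\tau s_\tau.\tag{3.3}$$

The costs of the splits of this branch add up to the length of a closed walk from $c$. The walk visits each portal twice, before and after the middle part.

Label these two visits by the points of the hull of $P$ nearest to $\theta^-$ and $\theta^+$, respectively. By step 3, the labels are nondecreasing along the walk. Each label is within $3\Delta$ of $\phi(e_{\tau_p})$, and $d(p,e_{\tau_p})\le2\Delta$. By Lemma 3.1, consecutive portals with labels $t\le t'$ are at distance at most $10(t'-t)+32(\Delta+\Delta')$. The two links at $c$ have length $O(r_j)$. So the walk has length $O(r_j+\sum_P\Delta(P))$.

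A hub or leaf of level $i$ costs $O(r_i)$, so the extra hubs of one split cost $O(\Delta)$ in total. Now (3.3) and (3.1) give total cost $O(q)$. □

**3.4 Ranks.** For a witness $y$, write $\mu(y,r)=|\mathcal B(y,r)|$ and $w(y,r)=|\mathcal B(y,r)\cap Y|$. Let $\eta=2^{-8}$. For $\lambda=2^i$ with $i\in\mathbb Z$, define
$$f_\lambda(y)=\frac{\mu(y,\varepsilon\lambda)}{w(y,2\varepsilon\lambda)},\qquad
\beta_\lambda(y)=\ln\frac{\mu(y,2\lambda)}{f_\lambda(y)\,w(y,\eta\lambda)}.$$
For every $M\subseteq Y$,
$$\sum_{y\in M}f_\lambda(y)\le|\mathcal B(M,\varepsilon\lambda)|.\tag{3.4}$$
Indeed, a terminal $v$ contributes $1/w(y,2\varepsilon\lambda)$ to the left side for each $y\in M\cap\mathcal B(v,\varepsilon\lambda)$, and each of these denominators is at least $|M\cap\mathcal B(v,\varepsilon\lambda)|$.

**LEMMA 3.3.** $\displaystyle\sum_\lambda\sum_{y\in Y}\max\{\beta_\lambda(y),0\}=O(H|Y|)$.

*Proof.* Let $k=\log(1/\varepsilon)$. We have $\beta_\lambda=0$ when $2\lambda<1$ or $\varepsilon\lambda\ge2q$, so only $O(H)$ values of $\lambda$ matter. For fixed $y$, the sum telescopes:
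$$\sum_\lambda\beta_\lambda(y)=(k+1)\ln|X|-(k-9)\ln|Y|\le k\ln(4N)+10\ln|X|=O(H).$$

It remains to bound the negative parts, and $\max\{-\beta,0\}\le e^{-\beta}$. For fixed $\lambda$,
$$\sum_{y\in Y}e^{-\beta_\lambda(y)}=\sum_{z\in Y}\ \sum_{y\in Y\cap\mathcal B(z,\eta\lambda)}\frac{f_\lambda(y)}{\mu(y,2\lambda)}\le|Y|.$$
The inequality holds because in each inner sum the denominators are at least $\mu(z,\lambda)$, while by (3.4) the numerators add up to at most $\mu(z,\lambda)$. □

**LEMMA 3.4.** *Sum the logarithms of the ranks in (A3) over all leaves of the plan. The expected value of this sum is $O(H|Y|)$.*

*Proof.* Let $S\subseteq A$ be fixed nonempty sets. In a random order, the first element of $S$ has expected position $(|A|+1)/(|S|+1)\le|A|/|S|$ within $A$. So the expected logarithm of its position is at most $\ln(|A|/|S|)$.

*Spine centers.* Fix a witness $y$ and a level $j$, and condition on the orders used for spines of higher levels. The chosen arcs of level $j$ are then fixed. By (S), at most one of them, say $\gamma$, is within $21r_{j-1}$ of $y$, and only its spine can lie above $y$. We have
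$$\mathcal B(y,r_{j-1})\subseteq\mathcal B(\gamma,r_j/10)\subseteq\mathcal B(y,r_{j+2}).$$
So the expected contribution is at most $\ln(\mu(y,r_{j+2})/\mu(y,r_{j-1}))$. Over all $j$, these bounds add up to at most $3\ln|X|$.

Every other ranked move chooses from a set that is determined before its order $\prec_t$ is used. We may therefore replace its log-rank by the corresponding quantity $\ln(|A|/|S|)$. We bound the sum of these quantities for every outcome.

*Hubs.* Each of the two moves of a hub of level $i$ above $y$ contributes at most $\ln(\mu(y,r_{i+2})/\mu(y,r_i))$. The levels are distinct, so the total for $y$ is at most $4\ln|X|$.

*Spine portals.* Consider a set $P$ of scale $\lambda$, with its set $M$. Let $b_P$ be a median of $\beta_\lambda$ on $M$, and let $w_P=|Y\cap\mathcal B(Y(P),\eta\lambda)|$. Let $y\in Y(P)$. At least $\|P\|/6$ points $z\in M$ have $\beta_\lambda(z)\le b_P$, and each of them satisfies $f_\lambda(z)\ge e^{-b_P}\mu(y,\lambda)/w_P$. By (3.4),
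$$\sum_{y\in Y(P)}\ln\frac{\mu(y,\lambda)}{|\mathcal B(M,\varepsilon\lambda)|}\le\|P\|\,b_P+\|P\|\ln\frac{6w_P}{\|P\|}.\tag{3.5}$$

We sum (3.5) over the sets of one scale $\lambda$. By (3.2), at most one of the three sets passed down from $P$ has the same scale as $P$, and it goes to an outer part. So the sets of scale $\lambda$ form chains $P_0\supset P_1\supset\cdots$ with $\|P_{i+1}\|\le\frac23\|P_i\|$.

We claim that any witness $z$ is within $\eta\lambda$ of $Y(P_0)$ for at most two chains. Suppose first that two such chains come from different spines $E,E'$, of levels $j\le j'$. By (3.2), $2\eta\lambda<r_j$. The witnesses of the first chain are within $r_j/10$ of $E$. Those of the second are within $r_j/10$ of $E'$ if $j'=j$, and within $\lambda/40<2.1r_j$ of $E'$ in any case. This contradicts (S).

So all such chains come from one spine. Their hulls are disjoint and longer than $\lambda/40$, so at most two are within $\eta\lambda$ of $\phi(z)$. This proves the claim.

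Since $\ln u\le\sqrt u$, the second terms of (3.5) along one chain add up to at most $\sum_i\sqrt{6w_{P_0}\|P_i\|}=O(w_{P_0})$. By the claim, they add up to $O(|Y|)$ over all chains of scale $\lambda$.

For the first terms, fix a chain and a number $t>0$. If $P$ is the first set of the chain with $b_P>t$, then
$$\sum_{i:\,b_{P_i}>t}\|P_i\|\le3\|P\|\le18\,\big|\{y\in Y(P_0):\beta_\lambda(y)>t\}\big|.$$
Integrate over $t$ and use the claim again. The first terms of scale $\lambda$ add up to at most $36\sum_y\max\{\beta_\lambda(y),0\}$.

There are $O(\log q)$ scales, so Lemma 3.3 completes the proof. □

*Proof.* (of Theorem 2.3.) Apply Markov's inequality twice to Lemma 3.4. For large enough $C$, with probability at least $1/2$, at least half of the leaves of the plan satisfy (A3). By Lemma 3.2 these leaves are admissible, and there are at least $q/8$ of them.

For $a\in\mathcal T$, let $x_a$ be the number of copies of $a$ in the plan. Each cell has at most one witness, so $F_g(a)\le x_a$. The cost constraint follows from Lemma 3.2, and the other constraints hold by construction. □

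## 4 The Iterative Rounding Algorithm

If (2.1) is infeasible, we return the root alone. Otherwise we fix a solution $x$ and delete every subtree whose root has value zero. By the cell constraints, these subtrees contain no leaf of positive value.

**4.1 Basic rounding step.** We *sample a walk* of a branch $h$ as follows, starting at $a=h$. At a segment $a$, choose one child $b$ with probability $x_b/x_a$, or none with the remaining probability. If a split $b$ is chosen, continue independently in its parts.

Each split $b$ belonging to $h$ is thus chosen with probability $x_b/x_h$. The chosen portals form a closed walk $W_h$ from the center $c_h$, whose length $|W_h|$ is the total cost of the chosen splits. We call the branch children of the splits belonging to $h$ the *offspring* of $h$.

The rounding consists of *stages*. A stage receives a set of *initial* branches, none below another, whose parents' portals are already connected to $o$. Let $Q$ be the set of these portals. If $a$ is at or below an initial branch with parent $b$, its *weight* in the stage is $\omega_a=x_a/x_b$. The first stage receives all children of the root. A stage does the following.

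1. Declare the initial branches *heavy*. As long as some offspring $h'$ of a heavy branch is not yet heavy and satisfies
$$\sum_{h\text{ heavy}}\omega_h\Pr\big[W_h\text{ has a portal in }\mathcal B(c_{h'},3\rho_{h'})\big]\ge\frac12,\tag{4.1}$$
declare one such $h'$ heavy. The remaining offspring of heavy branches are *light*.
2. Start with $A=\emptyset$, and scan the heavy branches by nondecreasing radius. *Select* $h$, and add $c_h$ to $A$, if $d(c_h,A\cup Q)>48\rho_h$. Then buy a minimum spanning tree of $A\cup Q$ with $Q$ contracted.
3. Independently for each heavy $h$, draw $\lfloor\omega_h\rfloor$ copies of $h$, and one more with probability $\omega_h-\lfloor\omega_h\rfloor$. For each copy, link $c_h$ to the nearest point of $A\cup Q$.
4. For each copy of a branch that is not a leaf, sample a walk and buy it. Start a new stage whose initial branches are the light children of the chosen splits.

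The probabilities in (4.1) are computed by a bottom-up pass over $\mathcal T$. Everything bought is connected to $o$.

**LEMMA 4.1.** *A branch $a$ of weight $\omega_a$ in a stage is drawn $\omega_a$ times in expectation, counting that stage and its descendants. In particular, it is drawn $x_a$ times in expectation overall.*

*Proof.* A heavy branch is drawn only in the stage itself, since no heavy branch lies below a light one. Otherwise $a$ lies at or below a light child of a split $b$ of some heavy $h$. In expectation, $\omega_hx_b/x_h=\omega_b$ new stages receive this child. In each of them $a$ has weight $x_a/x_b$. The result follows by induction on the height of the initial branches. □

**4.2 Cost.** The tree bought in step 2 can be charged to the walks of the same stage.

**LEMMA 4.2.** *The tree bought in step 2 has length $O\big(\sum_{h\text{ heavy}}\omega_h(\rho_h+\mathbf E|W_h|)\big)$.*

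*Proof.* For each heavy $h$, fix a point $\sigma(h)\in A\cup Q$ within $48\rho_h$ of $c_h$, taking $\sigma(h)=c_h$ if $h$ is selected. Because of the scanning order, a selected center $c_h$ is more than $48\rho_h$ from every other point of $A\cup Q$.

For $t>0$, join two points of $A\cup Q$ if their distance is at most $t$ or if both lie in $Q$. Call a component *free* if it misses $Q$. By Kruskal's algorithm, the length of the tree is the integral over $t$ of the number of free components.

Call a free component *ripe* if it contains a selected center $c_h$ with $24\rho_h\le t$. Any other free component is a singleton $\{c_h\}$ with $t<24\rho_h$. The same singleton is a ripe component for $24\rho_h\le t\le48\rho_h$. So the length is at most twice the integral of the number of ripe components.

Fix $t$, and call a branch *small* if its radius is at most $t/200$. Let $U$ be a ripe component. Consider the heavy branches $h$ with $\sigma(h)\in U$ that are either small, or selected with $24\rho_h\le t$. Let $h^*$ be the first of them to be declared heavy.

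Every point within $3\rho_{h^*}$ of $c_{h^*}$ is within $t/3$ of $U$. Since $U$ is free, no such point lies in $Q$. So $h^*$ is not initial, and it satisfied (4.1) when it was declared heavy.

No small branch $h$ contributed to that sum. Otherwise $\sigma(h)$ would be within $49t/200+t/3<t$ of $U$, and hence in $U$, against the choice of $h^*$. Therefore
$$\sum_{h\text{ heavy},\ \rho_h>t/200}\omega_h\Pr[W_h\text{ has a portal within $t/3$ of }U]\ge\frac12.$$

The $t/3$-neighborhoods of different components are more than $t/3$ apart. So the number of them visited by a walk is at most one plus its number of links longer than $t/3$. The integral of this number over $t<200\rho_h$ is at most $200\rho_h+3|W_h|$.

Summing over $U$ and integrating over $t$, we bound the length of the tree by $4\sum_h\omega_h(200\rho_h+3\,\mathbf E|W_h|)$. □

A link in step 3 has length at most $48\rho_h$. So the expected expense of a stage is at most a constant times the expected sum of $\rho_h+|W_h|$ over the copies it draws. By Lemma 4.1, the expected total length is
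$$O\Big(\sum_a\mathrm{cost}(a)\,x_a\Big)=O(q).\tag{4.2}$$

**4.3 Coverage.** Fix a cell $g$, write $F=F_g$, and let $\xi$ count the drawn copies of leaves centered in $g$. By Lemma 4.1, $\mathbf E\xi=F({\rm root})\le1$. For a split $b$, put
$$\pi(b)=\frac1{x_b}\sum_{a\ne a'}F(a)F(a'),$$
where the sum is over ordered pairs of distinct parts of $b$.

**LEMMA 4.3.** $\sum_b\pi(b)\le\ln N$.

*Proof.* Let $F^v(a)$ be the contribution to $F(a)$ of the leaves centered at $v$. Put
$$\Phi(a)=\sum_{v\in g}F^v(a)\ln\frac{F(a)}{F^v(a)}.$$
This is a concave and positively homogeneous function of the vector $(F^v(a))_{v\in g}$, so it is superadditive. At an internal node, this vector is the sum of the vectors of the children. Hence the differences $\Phi(a)-\sum_{a'\text{ child of }a}\Phi(a')$ are nonnegative. Since $\Phi$ vanishes at leaves, they add up to $\Phi({\rm root})\le\ln N$.

The parts of a split $b$ have disjoint territories, so their vectors have disjoint supports. Let $F'\le x_b$ be the sum of $F$ over the parts. If $F'=0$, then $\pi(b)=0$. Otherwise the difference at $b$ is at least
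$$\sum_{a\text{ part of }b}F(a)\ln\frac{F'}{F(a)}\ge\sum_{a\text{ part of }b}F(a)\,\frac{F'-F(a)}{F'}\ge\pi(b).\qquad\square$$

For a stage $s$, let $Z_s$ be the total weight in $s$ of the leaves centered in $g$.

**LEMMA 4.4.** $\mathbf E\sum_sZ_s=O(\log(ND))$.

*Proof.* Say that a stage *involves* a terminal $v$ if $v$ lies in the territory of one of its initial branches. Territories are nested, so only a stage involving $v$ can start another such stage.

Fix a stage. Let $h'$ have the largest radius among its light branches with $v$ in their territory, if there are any. The parent portal of each such branch is within $2\rho_{h'}$ of $v$, and so within $3\rho_{h'}$ of $c_{h'}$. Since $h'$ fails (4.1), the stage starts fewer than $1/2$ stages involving $v$ in expectation. Hence the expected number of stages at depth $t$ involving $v$ is at most $2^{-t}$.

In one sampled walk, the chosen splits with $v$ in their territory lie on a single root path, so there are at most $D$ of them. The branch children of such a split $b$ give $v$ weight at most $F(b)/x_b\le1$. Thus the leaves centered at $v$ have total weight at most $D$ in any stage.

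It follows that the expected sum of $Z_s$ over the stages at depth $t$ is at most $ND2^{-t}$. By Lemma 4.1 it is also at most $\mathbf E\xi\le1$. Summing the smaller bound over $t$ proves the lemma. □

**LEMMA 4.5.** $\mathbf E\xi^2=O(\log(ND))$.

*Proof.* Let $\xi_s$ count the copies of leaves centered in $g$ that are drawn in stage $s$ and its descendants. Given the input of $s$, it has mean $Z_s$. It is a sum of independent variables, one for each potential copy in step 3, so its variance is at most the sum of their second moments. Each variable is zero, or one for a leaf centered in $g$, or $\xi_{s'}$ for a new stage $s'$. Applying this bound recursively gives
$$\mathbf E\xi^2\le\mathbf E\xi+\mathbf E\sum_sZ_s^2.$$

The first stage has $Z_s\le1$. Now condition on the input of some stage, and consider a new stage $s$ started by a walk of its heavy branch $h$. Then $Z_s$ is the sum of $\zeta_b$ over the chosen splits $b$, where $\zeta_b$ is the sum of $F(h')/x_b$ over the light children $h'$ of $b$. The numbers $\zeta_b$ are fixed before the walk is sampled. Expand $Z_s^2$ as a sum over pairs of chosen splits.

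Given that $b$ is chosen, the expected sum of $\zeta$ over the chosen splits at or below $b$ is at most $F(b)/x_b\le1$. So the pairs in which one split is at or below the other contribute at most $2\,\mathbf EZ_s$.

Every other pair lies in two different parts of a chosen split $b$. Given $b$, the parts are sampled independently, and part $a$ has expected sum at most $F(a)/x_b$. So these pairs contribute at most $\sum_b\pi(b)/x_h$, where $b$ ranges over the splits belonging to $h$.

By Lemma 4.1, the branch $h$ is drawn $x_h$ times in expectation. Consequently
$$\mathbf E\sum_sZ_s^2\le1+2\,\mathbf E\sum_sZ_s+\sum_b\pi(b),$$
and Lemmas 4.3 and 4.4 finish the proof. □

*Proof.* (of Theorem 2.1.) Construct $\mathcal T$, solve (2.1), and round. By (4.2), the expected cost in $G$ is $O(B)$. Every branch costs at least one, so the expected number of stages is $O(q)$. With Lemma 2.2 this gives the running time.

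Suppose that a tree as in the theorem exists. By Theorem 2.3, the program is feasible with probability at least $1/2$. In that case, a cell $g$ is met with probability at least $(\mathbf E\xi)^2/\mathbf E\xi^2$. By Lemma 4.5, this is $\Omega(F_g({\rm root})^2/\log(ND))$.

By Cauchy–Schwarz, $\sum_gF_g({\rm root})^2\ge q/64$. Finally, $\log(ND)=O(\log N+\log\log q)$. □

**4.4 Iteration.** We return to the covering Steiner problem. The case ${\rm OPT}=0$ is solved by inspecting the components of the zero-cost edges. Otherwise we try every root $o$ and polynomially many budgets $B$, and keep the cheapest feasible result. So we may assume that $o$ lies on an optimal tree and that ${\rm OPT}\le B\le2\,{\rm OPT}$.

Let $T$ be the vertex set connected so far, initially $\{o\}$. Put $k_i'=\max\{0,k_i-|T\cap g_i|\}$ and $q=\sum_ik_i'\le mK$. While $q>0$, a round proceeds as follows. For each $i$ with $k_i'>0$, distribute the vertices of $g_i\setminus T$ uniformly and independently among $k_i'$ cells. Apply Theorem 2.1 to these $q$ cells, and add its output to $T$. The value of $q$ drops by at least the number of cells met.

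The optimal tree has at least $k_i'$ vertices in $g_i\setminus T$, so it misses each cell with probability at most $1/e$. By Markov's inequality, it meets at least $q/4$ cells with probability at least $1/2$. A round therefore multiplies the expected value of $q$ by at most $1-\Omega(1/L)$, where $L=\log N+\log\log(mK)$.

After $O(L\log(mK))$ rounds, the expected value of $q$ is at most $1/8$, and the expected cost is $O(BL\log(mK))$. So with probability at least $3/4$, all requirements are met and the cost is at most eight times this bound. We return a spanning tree of the edges bought. Stopping the algorithm after four times its expected time bound gives the following.

**THEOREM 4.6.** *There is a randomized algorithm for the covering Steiner problem on general graphs that, with probability at least $1/2$, returns a feasible tree of cost*
$$O\big((\log N+\log\log(mK))\log(mK)\big)\cdot{\rm OPT}.$$
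*Its running time is $(2N)^{O(\log\log(mK))}$ times a polynomial in the input size.*

## 5 Extensions

**5.1 Very small and very large groups.** Since $K\le N$, Theorem 4.6 has ratio $O(\log N\log m)$ when $\log m<N\le m$. Known methods cover the other two ranges.

For small groups we use threshold rounding, as Slavík [19] does for unit requirements. Minimize the cost of nonnegative edge capacities, subject to variables $z_v\in[0,1]$ with the following properties: every cut separating $v$ from $o$ has capacity at least $z_v$, and $\sum_{v\in g_i}z_v\ge k_i$ for each $i$.

Each $g_i$ has at least $k_i$ vertices with $z_v\ge1/N$, since the remaining vertices contribute less than one in total. Multiplied by $N$, the capacities satisfy the cut relaxation for a Steiner tree on all these vertices and $o$. The algorithm of [12] finds such a tree of cost at most twice the value of that relaxation. This gives ratio $2N$ in polynomial time.

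For large groups we use the following result.

**THEOREM 5.1.** *(Belgi and Nutov [2, Corollary 2].) The covering Steiner problem on general graphs has a deterministic polynomial-time $O(\log\min\{n,m\}\log m)$-approximation algorithm.*

**THEOREM 5.2.** *There is a randomized algorithm for the covering Steiner problem on general graphs that, with probability at least $1/2$, returns a feasible tree of cost $O(\log N\log m)\cdot{\rm OPT}$. Its running time is $N^{O(\log\log N)}$ times a polynomial in the input size. In particular, it is polynomial when $N\le m^{O(1/\log\log m)}$.*

*Proof.* Use threshold rounding if $N\le\log m$, Theorem 5.1 if $N>m$, and Theorem 4.6 otherwise. Each gives the stated ratio.

In the last case, the time is $(2N)^{O(\log\log m)}$ times a polynomial. If $\log N\le\sqrt{\log m}$, this factor is polynomial in $m$. Otherwise $\log\log m\le2\log\log N$. □

**5.2 Polynomial time for all group sizes.** Where the running time above is not polynomial, the ratio of Theorem 5.1 is within a factor $O(\log\log N)$ of ours.

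**THEOREM 5.3.** *There is a randomized polynomial-time algorithm for the covering Steiner problem on general graphs that, with probability at least $1/2$, returns a feasible tree of cost $O(\log N\log\log N\log m)\cdot{\rm OPT}$.*

*Proof.* If $\log N\log\log N\le\log m$, the algorithm of Theorem 5.2 runs in polynomial time. Otherwise Theorem 5.1 gives ratio $O(\log^2m)=O(\log N\log\log N\log m)$. □

In both theorems, independent repetitions make the failure probability exponentially small.

## References

[1] Y. Bartal and M. Mendel. Multi-embedding of metric spaces. arXiv:cs/0408003, 2004.

[2] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[3] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.*, 37, 2007.

[5] P. Chalermsook, S. Das, B. Laekhanukit, and D. Vaz. Beyond metric embedding: approximating group Steiner trees on bounded treewidth graphs. In *Proceedings of SODA*, 2017.

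[6] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *Proceedings of FOCS*, 2005.

[7] Q. Chen and W. Zhu. Almost tight approximation algorithm for group Steiner tree. arXiv:2612.22755, 2026.

[8] G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. American Mathematical Society, 1993.

[9] G. Even, G. Kortsarz, and W. Slany. On network design problems: fixed cost flows and the covering Steiner problem. *ACM Trans. Algorithms*, 1:74–101, 2005.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.*, 69:485–497, 2004.

[11] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37, 2000.

[12] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24, 1995.

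[13] F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. In *Proceedings of STOC*, 2019.

[14] A. Gupta and A. Srinivasan. An improved approximation ratio for the covering Steiner problem. *Theory of Computing*, 2:53–64, 2006.

[15] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[16] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proceedings of STOC*, 2003.

[17] G. Konjevod and R. Ravi. An approximation algorithm for the covering Steiner problem. In *Proceedings of SODA*, 2000.

[18] G. Konjevod, R. Ravi, and A. Srinivasan. Approximation algorithms for the covering Steiner problem. *Random Structures and Algorithms*, 20, 2002.

[19] P. Slavík. The errand scheduling problem. Technical report, SUNY at Buffalo, 1997.
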